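# Worst-Case Delay of Collaboration in a Question-Answering Forum

Claude

*Autonomous unpublished manuscript*

## Abstract

A Question Answering (QA) forum that employs experts can raise its capacity by letting them work in teams. Capacity, however, guarantees only that the queues are stable. We ask how much of it can be used if the mean wait for an answer must not grow with the number $n$ of experts. We assume Poisson arrivals, teams of at most $K$ experts, one question at a time for each expert, and nonzero answering rates bounded away from zero.

With pairwise collaboration, any fixed fraction $\rho<1$ of capacity can be used, on any collaboration graph. For $K\ge3$ this fails: for fixed $\rho$ above an absolute constant $\rho_0<1$, the optimal mean delay of the worst forum is $n^{\Theta(K)}$. The largest fraction that all forums can use with delay independent of their size is $\Theta(1/K)$. The lower bounds are unconditional. They hold even for schedulers with unlimited computation and knowledge of future arrivals.

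**Keywords**: question answering, collaboration, scheduling, delay.

## 1. Introduction

A user who posts a hard question to a QA forum cares about when it will be answered. Negi and Yilmaz [1] modeled a forum of paid experts as a queuing system, computed its capacity, and showed that collaboration can increase it. Their capacity-achieving scheduler, which is of the max-weight type [2], solves an NP-hard assignment problem. They therefore also gave a greedy scheduler that guarantees a fraction $1/K$ of capacity when teams have at most $K$ members. This suggests that the remaining capacity is available to an operator who can afford the computation.

Earlier work on delay does not say whether that is so. Maximal scheduling gives size-independent mean delay on a reduced capacity region [3]. In the input-queued switch, where each job needs two resources, batching gives delay $O(\log n)$ at every fixed fraction of capacity [4]. Much work has gone into the dependence on that fraction [5], [6]. On the negative side, Shah, Tse and Tsitsiklis [7] showed, under complexity assumptions, that efficient schedulers cannot combine high throughput and low delay in general interference networks. Their obstacle is computational, and does not apply to an optimal scheduler.

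This paper shows that there is also an obstacle that no computation removes. We work in the model of [1], with Poisson arrivals, one question at a time for each expert, and nonzero answering rates bounded below. Below a fraction $1/K$ of capacity, size-independent mean delay is always possible. Above $C/K$, for an absolute constant $C$, there are forums in which every scheduler has delay at least a power of $n$. Thus the greedy fraction is, up to a constant, all that can be promised with scalable delay. We also find a dichotomy in team size. Pairs allow size-independent delay at every fixed fraction below capacity, whereas teams of three do not. To our knowledge, no unconditional polynomial lower bound on delay was known for bounded teams at a fixed fraction of capacity.

The lower bounds combine two known kinds of object. The first is a family of large induced matchings [8], [9], whose role as an obstacle to sparsifying matchings was identified in [10]. The second is a probabilistically checkable proof [11], converted into a packing problem as in [12]. Here the proof system serves to force every large schedule to resemble a few prescribed ones. The resulting forums are specially constructed and the constants are very large, so the results describe worst-case scaling.

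## 2. Model

There are $n$ experts and a finite set $\mathcal X$ of topics. Time is slotted. At the end of each slot a Poisson number of questions on topic $x$ arrives, with mean $\lambda p(x)$, independently across slots and topics. Here $p$ is a probability mass function.

The family $\mathcal S$ of feasible collaboration sets, or *teams*, consists of nonempty sets of at most $K$ experts and includes the singletons. A *packing* is a collection of pairwise disjoint teams. In each slot the scheduler chooses a packing and gives its teams distinct waiting questions. Team $S$ answers a question on topic $x$ with probability $q_S(x)$, independently of the past. An unanswered question stays in the system. This is the case $n_i\equiv1$ of [1]. We assume that every nonzero $q_S(x)$ is at least $q_0>0$.

Let $\mathcal P$ be the convex hull of the indicator vectors of packings. The *capacity* $\lambda^*$ is the largest $\lambda$ for which there are $y_{x,S}\ge0$ with

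$$\sum_S q_S(x)\,y_{x,S}=\lambda p(x)\quad\forall x,\qquad (y_S)_{S\in\mathcal S}\in\mathcal P,\quad\text{where } y_S=\sum_x y_{x,S}.\tag{1}$$

This linear program is the dual form of the capacity formula in [1]. We assume $\lambda^*>0$ and call $\rho=\lambda/\lambda^*$ the *utilization*.

The forum starts empty. Let $Q(t)$ be the number of questions present at the start of slot $t$. Following Little's law, define the *mean delay* of a scheduler as

$$W=\frac1\lambda\limsup_{T\to\infty}\frac1T\sum_{t=1}^T E[Q(t)].$$

Let $W^*$ be its infimum over schedulers. The *scalable fraction* $\theta_K$ is the supremum of the utilizations $\rho<1$ at which, for each $q_0$, $W^*$ is bounded over all forums with teams of at most $K$ experts.

We write $[m]=\{1,\dots,m\}$. Constants in $O(\cdot)$ are absolute unless a subscript shows their dependence.

## 3. Achievable Delay

We begin with what schedulers can guarantee in every forum. The schedulers below use a solution of (1), and we make no claim about the cost of finding it.

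**Theorem 1.** *In the model of Section 2, let $0<\rho<1$.*

*(a) If $\rho<1/K$, then $W^*\le \dfrac{3K}{q_0^2(1-K\rho)}$.*

*(b) If $K\le2$, then $W^*$ is at most a polynomial in $1/(1-\rho)$ and $1/q_0$ alone.*

*(c) In all cases, $W^*\le \dfrac{3n^K}{q_0^2(1-\rho)}$.*

All three schedulers start in the same way. Scale an optimal solution of (1) by $\rho$, so that $(y_S)\in\rho\mathcal P$, and take $y_{x,S}=0$ when $q_S(x)=0$. Assign each arriving question on topic $x$ permanently to team $S$ with probability $q_S(x)y_{x,S}/(\lambda p(x))$.

For the analysis, draw the question's geometric research time, its *work*, on arrival and hide it from the scheduler. Work for team $S$ arrives at rate $y_S$. The rate $y_i=\sum_{S\ni i}y_S$ at expert $i$ is at most $\rho$, and $\sum_S y_S\le\lambda/q_0$. Suppose a set of teams has total work rate $y\le1$. The work $A$ that it receives in $L$ slots is compound Poisson, so

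$$E[A^2]\le 2Ly/q_0+L^2y^2\le 3L^2y/q_0.\tag{2}$$

**Maximal scheduler**: In each period, give one slot of service to each team in a maximal packing of the teams that have work.

The following is the standard drift bound for this rule; see [3].

**Lemma 1.** *Suppose the integer work vectors arriving at the ends of periods are i.i.d., and let $A_i$ be the work per period that involves expert $i$. If $K\max_iE[A_i]\le1-\delta$ with $\delta>0$, then under the Maximal scheduler the time-average expected total work is at most $\delta^{-1}\sum_iE[A_i^2]$.*

*Proof.* Let $Z_S$ be the work of team $S$, let $Z_i=\sum_{S\ni i}Z_S$, and let $B_i$ indicate that expert $i$ is busy. Every team with work has a busy member. Hence

$$\sum_iZ_i(E[A_i]-B_i)=\sum_SZ_S\sum_{i\in S}(E[A_i]-B_i)\le-\delta\sum_SZ_S.$$

The expected increment of $\sum_iZ_i^2$ is therefore at most $-2\delta\sum_SE[Z_S]+\sum_iE[A_i^2+B_i]$. Sum over time, and note that the time average of $E[B_i]$ is at most $E[A_i]\le E[A_i^2]$. $\square$

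For pairs we use batching, as in [4], and pass on the leftovers of each batch, as in [6]. View the teams as edges of a graph, where a singleton is an edge to a private dummy vertex. Let $\varepsilon=1-\rho$. For an integer $\ell\ge8/\varepsilon$, chosen below, put

$$b=(1-\varepsilon/2)\ell,\qquad m=\lceil4\ell/\varepsilon\rceil,\qquad L=m\ell.$$

Call an edge of a multigraph *crowded* in either of two cases:

- One of its ends has degree greater than $b$.
- It lies in a connected set of $2r+1\ge3$ vertices that spans more than $br$ edges.

**Pairwise Batch scheduler**: Divide time into frames of $L$ slots. For arrivals, a frame consists of $m$ intervals of $\ell$ slots. For service, it contains $m+\ell-1$ rounds of $\lfloor b\rfloor+1$ slots and one spare slot. These fit because

$$(m+\ell)(b+1)\le(1+\varepsilon/4)(1-3\varepsilon/8)L\le L.$$

A question arriving in interval $j$ is offered in rounds $j,\dots,j+\ell-1$ of the next frame, until it is answered or set aside. In each round, form the multigraph of offered questions, set aside the crowded ones, and give each of the others one slot. A question is also set aside after $\ell$ failed attempts. Questions set aside join an overflow system at the end of the frame. The Maximal scheduler serves that system in the spare slots.

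*Proof [Theorem 1].* (a) Apply Lemma 1 with one slot per period and $\delta=1-K\rho$. Then use (2) and $\sum_iy_i\le K\lambda/q_0$.

(b) We first check that a round is long enough. After the crowded edges are removed, all degrees are at most $b$. Consider the subgraph on any $2r+1$ vertices. An even component with $s$ vertices has at most $bs/2$ edges, and an odd one has at most $b(s-1)/2$. Some component is odd, so there are at most $br$ edges in total.

The Goldberg–Seymour theorem [13] states that a loopless multigraph of maximum degree $\Delta$, in which every $2r+1\ge3$ vertices span at most $br$ edges, splits into $\max\{\Delta+1,\lceil b\rceil\}$ matchings. Thus $\lfloor b\rfloor+1$ slots suffice.

Next we bound the overflow. The multigraph of a round is contained in the one that would arise if no question were set aside for crowding. The latter has independent Poisson multiplicities with means at most $\ell y_S$. Since $(y_S)\in\rho\mathcal P$, its degrees have mean at most $\rho\ell$, and any $2r+1$ vertices span at most $\rho\ell r$ edges in expectation. Crowding is preserved by adding edges, so we may work with this larger multigraph.

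We use the Mecke formula: given that specified questions are present, the other questions have their original Poisson law. We also use the Chernoff bound

$$P\{\mathrm{Poisson}(\rho\ell r)\ge(b-2)r\}\le e^{-\varepsilon^2\ell r/32}.$$

A connected set of $2r+1$ vertices containing a given edge has a spanning tree through that edge. There are at most $4^{2r}$ rooted plane shapes for this tree, and each has at most $\ell^{2r-1}$ copies in expectation. For the set to span more than $br$ edges, it needs more than $(b-2)r$ edges outside the tree. So a given question, whatever its own work, is crowded in a given round with probability at most

$$\beta=2e^{-\varepsilon^2\ell/32}+\sum_{r\ge1}\bigl(16\ell^2e^{-\varepsilon^2\ell/32}\bigr)^r.$$

A geometric research time $T$ satisfies $E[(T-\ell)^+]\le e^{-q_0\ell}E[T]$. The expected overflow work per frame at any expert is therefore at most $L(\ell\beta+e^{-q_0\ell})$. This is at most $1/4$ for some $\ell$ polynomial in $1/\varepsilon$ and $1/q_0$.

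Overflow vectors from different frames are i.i.d., and each is dominated by the work of its batch. Apply Lemma 1 with one frame per period and $\delta=1/2$, together with (2). A question spends at most $2L$ slots outside the overflow system, so $W\le2L+12L^2/q_0^2$.

(c) In each slot, with probability $\rho$, activate a random packing that contains each $S$ with probability $y_S/\rho$. Otherwise activate one uniformly random team. Team $S$ is then offered service with probability $y_S+(1-\rho)/|\mathcal S|$. The drift of $Z_S^2$, with (2), bounds its time-average work by $3|\mathcal S|y_S/(q_0(1-\rho))$. Sum over $S$ and use $|\mathcal S|\le n^K$. $\square$

## 4. Delay with Large Teams

We now show that the threshold in Theorem 1(a) has the right order. At any fixed utilization, so does the exponent in Theorem 1(c) as $K$ grows.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Fix $K$ and $\rho$ with $C/K\le\rho<1$. For every sufficiently large $n$, there is a forum with $n$ experts, teams of size at most $K$, and answering rates in $\{0,1\}$, such that at utilization $\rho$*

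$$W^*\ge n^{\,c\rho K/\log(2/\rho)}.$$

*The bound also holds for schedulers that know all future arrivals.*

The forum will be able to carry a high load by cycling through a large number of *phases*, each with its own packing and its own rare topics. We arrange that every large packing is drawn almost entirely from a tiny set of phases. A scheduler must then wait for questions from those phases to accumulate.

Call a question *fresh* during the $w$ slots following its arrival.

**Lemma 2.** *Suppose a set of topics has total arrival rate $\lambda'$, and let $X_t$ be the number of its fresh questions answered in slot $t$. Under any scheduler,*

$$\lambda W\ge w\Bigl(\lambda'-\liminf_{T\to\infty}\frac1T\sum_{t\le T}E[X_t]\Bigr).$$

*Proof.* Consider the questions on these topics that arrive by the end of slot $T-w$. All but at most $\sum_{t\le T}X_t$ of them contribute at least $w$ each to $\sum_{t\le T}Q(t)$. Take expectations and divide by $T$. $\square$

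### 4.1 Triples that identify a phase

Let $k\ge16$ be a power of two. A *phase* is a word in $\Xi=[256]^k$, which we also identify with $\{0,1\}^{8k}$. The *cluster* $\mathcal C(\eta)$ consists of the phases that agree with $\eta$ in more than $k/4$ of the $k$ positions. Then

$$|\mathcal C(\eta)|\le2^k\,256^{3k/4}=2^{-k}|\Xi|.\tag{3}$$

The next construction follows the weight-function method of [9]. A third vertex in each edge lets us keep the number of vertices polynomial in the number of phases.

**Lemma 3.** *There is a nonempty set $V$ of size $2^{O(k)}$ such that each phase $\xi$ has a subset $V_\xi\subseteq V$ and a family $\mathcal M_\xi$ of $\lceil2^{-22}|V|\rceil$ disjoint triples in $V_\xi$, with the following properties.*

*(a) If a triple of $\mathcal M_\xi$ lies in $V_\eta$, then $\xi\in\mathcal C(\eta)$.*

*(b) For each $v\in V$, a Boolean circuit with $O(k)$ two-input gates decides from $\xi$ whether $v\in V_\xi$.*

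*Proof.* Let $G=2^j$ with probability $2^{-j-1}$, for $j\ge0$. Define two laws on $\mathbb Z^3$, each by a fair choice between two options:

$$\mu_0:\ (-G,0,G)\ \text{ or }\ (0,-G,G);\qquad \mu_1:\ (-G,-G,2G)\ \text{ or }\ (0,0,1).$$

A fair choice between $2G$ and $1$ has the law of $G$. Hence $\mu_0$ and $\mu_1$ have the same three marginals, each of entropy 2 bits. The three entries sum to $0$ under $\mu_0$, and to a fair bit under $\mu_1$.

Given $\xi$, generate three integer arrays $X^1,X^2,X^3$ indexed by $[k]\times[256]$. Independently at each index $(l,a)$, draw their three entries from $\mu_1$ if $a=\xi_l$, and from $\mu_0$ otherwise. The law $P_i$ of $X^i$ does not depend on $\xi$ and has entropy $512k$ bits.

Put $H=2^{6144k}$, and call an array $x$ *typical* for $i$ if $P_i(x)\ge1/H$. By Markov's inequality, each $X^i$ is atypical with probability at most $1/12$.

Write $\sigma_\eta(x)=\sum_lx_{l,\eta_l}$. The sum $\sum_i\sigma_\xi(X^i)$ is binomial with parameters $k$ and $1/2$. So with probability at least $1/4$, all three arrays are typical and this sum lies in $[k/2,k]$.

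Cut $\mathbb Z_{2k}$ into 32 arcs of $k/16$ consecutive residues. There are arcs $I_1,I_2,I_3$ such that, with probability at least $2^{-17}$, the preceding event holds and also $\sigma_\xi(X^i)\bmod 2k\in I_i$ for each $i$. Call such an outcome *good*. By permuting the symbols in each position, the same arcs work for all $\xi$.

For each $i$ and each $x$ typical for $i$, let $V$ contain $\lceil HP_i(x)\rceil$ copies of $(i,x)$. Then $|V|\le6H$. Let $V_\xi$ consist of the copies with $\sigma_\xi(x)\bmod 2k\in I_i$.

Turn a good outcome into a triple in $V_\xi$ by choosing the three copies uniformly. Any given vertex is chosen with probability at most $1/H$. Take a maximal disjoint family of triples that can arise in this way, and let $r$ be its size. Its $3r$ vertices meet every such triple, so $3r/H\ge2^{-17}$. Thus $r\ge2^{-22}|V|$, and we take $\mathcal M_\xi$ to be a subfamily of the required size.

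For (a), let $x^1,x^2,x^3$ be the arrays of a triple of $\mathcal M_\xi$, and suppose $\xi\notin\mathcal C(\eta)$. Their sum is $0$ or $1$ at the indices $(l,\xi_l)$, and $0$ elsewhere. Therefore

$$\sum_i\sigma_\eta(x^i)\in[0,k/4],\qquad\sum_i\sigma_\xi(x^i)\in[k/2,k].$$

These two numbers are at distance at least $k/4$ modulo $2k$. If the triple lay in $V_\eta$ as well as $V_\xi$, their distance would be less than $3k/16$.

For (b), the entries of $x$ lie in $\{0,\pm1,\pm2,\pm4,\dots\}$. They take $O(\log k)$ values modulo $2k$, because $k$ is a power of two. For each value, count the indices $(l,a)$ that have this value and satisfy $\xi_l=a$. Counting $s$ bits takes $O(s)$ gates, so all the counts together take $O(k)$. Combining the counts and testing the arc takes $(\log k)^{O(1)}$ more. $\square$

### 4.2 Checking a phase with few queries

Fix a prime $d\ge5$, let $F$ be the field with $d^{12}$ elements, and put $\tau=3240$. Regard phases as 0–1 vectors in $F^{8k}$.

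A *reader* draws a random sequence of $\tau$ *cells* from a fixed set and receives an answer in $F$ for each. It then *accepts* a subset of $F$, determined by its random choices and the answers.

**Lemma 4.** *There are a set of $d^{O(k)}$ cells, a labeling $h_\xi$ of the cells by $F$ for each phase $\xi$, and a reader for each $(v,u)\in V\times F^{8k}$, with the following properties.*

*(a) If $v\in V_\xi$ and the answers are given by $h_\xi$, reader $(v,u)$ always accepts $\langle u,\xi\rangle$.*

*(b) Give each cell an arbitrary law on $F$, and answer all queries independently from these laws. There is a list $\mathcal L$ of at most $d^2$ phases, depending only on the laws, such that each reader $(v,u)$ has probability at most $d^{-2}$ of accepting any value outside*

$$\{\langle u,\eta\rangle:\ \eta\in\mathcal L,\ v\in V_\eta\}.$$

The proof uses standard ingredients: Hadamard tables [11], Fourier analysis of linearity tests [14], and verification of quadratic equations by linear queries [11], [15].

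*Proof.* **Testing one table.** A *table* is a set of cells indexed by a space $F^L$. It *encodes* $\pi\in F^L$ if cell $y$ holds $\langle\pi,y\rangle$.

To test claims $\langle\pi,a_i\rangle=c_i$, draw uniform $r_i\in F$ and uniform nonzero $b_1,b_2,b_3\in F$. Draw $y_1,y_2,y_3$ uniformly subject to $\sum_lb_ly_l=\sum_ir_ia_i$. With $h(y_l)$ denoting the answers, check that

$$\sum_lb_lh(y_l)=\sum_ir_ic_i.$$

The cells queried do not depend on the claimed values $c_i$. True claims about an encoded vector always pass.

For arbitrary answer laws, fix a nontrivial additive character $\psi$ of $F$ and set

$$\hat h(\pi)=E\,\psi\bigl(b(h(y)-\langle\pi,y\rangle)\bigr).$$

The expectation is over uniform $b\ne0$, uniform $y$, and the answer. Parseval's identity for each $b$, followed by Jensen's inequality, gives $\sum_\pi|\hat h(\pi)|^2\le1$. The *list* of the table is $\{\pi:|\hat h(\pi)|>1/d\}$. It has at most $d^2$ members.

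Relative to three independent uniform points, $(y_1,y_2,y_3)$ has density

$$\sum_\pi\psi\Bigl(z\bigl\langle\pi,\ \textstyle\sum_ir_ia_i-\sum_lb_ly_l\bigr\rangle\Bigr)\qquad\text{for any }z\ne0.$$

Expand the indicator of passing in the characters $\psi(z\,\cdot)$, and insert this density in each term with $z\ne0$. Averaging over the $r_i$ removes every $\pi$ that violates a claim. The passing probability is thus

$$\frac1{|F|}+\Bigl(1-\frac1{|F|}\Bigr)\sum_{\pi:\ \langle\pi,a_i\rangle=c_i\ \forall i}\hat h(\pi)^3.$$

If no listed vector satisfies all the claims, this is at most $2/d\le d^{-1/2}$.

**The tables.** Write the circuit for $v$ with NAND gates, and let $\zeta$ be its vector of gate values. The conditions that the inputs are bits, the gates are correct, and the output is 1 are $O(k)$ equations over $F$. Each says that a product of two affine forms in $(\xi,\zeta)$ equals a third.

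Pad these equations and arrange them as $A\circ B=D$. Here $A,B,D$ are $s\times s$ matrices of affine forms, $s^2=O(k)$, and $\circ$ is the entrywise product. For $R\in F^{s\times s}$, put $U=R\circ A$. The labeling $h_\xi$ consists of the following tables:

- one table encoding $\xi$, shared by all readers;
- for each $v$, a table encoding $\zeta$;
- for each $(v,R)$, a table encoding $M=UB^{\mathsf T}$;
- for each $(v,R,\alpha,\beta)$ with $\alpha,\beta\in F^s$, a table encoding $M'=(U^{\mathsf T}\alpha)(B^{\mathsf T}\beta)^{\mathsf T}$.

There are $d^{O(k)}$ cells in total.

**The reader.** Reader $(v,u)$ draws $R\in F^{s\times s}$ and $\alpha,\beta,\gamma,\delta\in F^s$ uniformly. This selects four tables. It considers the checks

$$\operatorname{tr}M=\langle R,D\rangle,\qquad \operatorname{tr}M'=\alpha^{\mathsf T}M\beta,\qquad \gamma^{\mathsf T}M'\delta=(\alpha^{\mathsf T}U\gamma)(\beta^{\mathsf T}B\delta).\tag{4}$$

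Together with $\langle u,\xi\rangle$, these involve eleven linear forms: four in $\xi$, three in $\zeta$, two in $M$, and two in $M'$.

The reader draws 270 independent tests for each of the four tables, making $\tau$ queries in all. It accepts $c$ if some assignment of values to the eleven forms satisfies (4), passes all the tests, and gives $\langle u,\xi\rangle$ the value $c$. Under the hypothesis of (a) the true values do so, which proves (a).

**Soundness.** There are $d^{132}$ assignments of values. One that disagrees with every listed vector of some table passes with probability at most $d^{-135}$. Hence, except with probability $d^{-3}$, every passing assignment is realized by four listed vectors $(\xi,\zeta,M,M')$.

Order each list and fix one position in each of the four, in one of at most $d^8$ ways. Then $(\xi,\zeta)$ is fixed, $M$ depends only on $R$, and $M'$ depends only on $R,\alpha,\beta$. Suppose $A\circ B\ne D$. For (4) to hold, one of three events must occur:

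1. $\langle R,A\circ B-D\rangle=0$.
2. The matrix $M-UB^{\mathsf T}$ is nonzero, but its bilinear form vanishes at $(\alpha,\beta)$.
3. The matrix $M'-(U^{\mathsf T}\alpha)(B^{\mathsf T}\beta)^{\mathsf T}$ is nonzero, but its bilinear form vanishes at $(\gamma,\delta)$.

Their probabilities are at most $1/|F|$, $2/|F|$ and $2/|F|$. So, except with a further probability $5d^{-4}$, every listed quadruple satisfying (4) has $A\circ B=D$. Its vector $\xi$ is then a phase with $v\in V_\xi$.

Let $\mathcal L$ be the set of phases in the list of the shared table. Since $d^{-3}+5d^{-4}\le d^{-2}$, (b) follows. $\square$

### 4.3 From readers to teams

We now make disjoint teams behave like readers whose answers agree. Parallel lines give the agreement at a cost of $O(d)$ experts per team. This gadget, and the random reduction of degrees before it, follow the hardness reduction for set packing in [16].

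**Lemma 5.** *There is an absolute constant $C_0\ge1$ such that the following holds for all $d$ and $k$ as above. There are at most $d^{C_0k}$ experts, a set $\Omega\subseteq\Xi$ with $|\Omega|\ge|\Xi|/3$, an integer $\Lambda\ge2^k$, and teams $S_{\xi,j}$ of size at most $C_0d$, indexed by $(\xi,j)\in\Omega\times[\Lambda]$, with these properties.*

*(a) For each $\xi$, the teams $S_{\xi,1},\dots,S_{\xi,\Lambda}$ are pairwise disjoint.*

*(b) For any set of indices whose teams are pairwise disjoint, some collection of at most $d^2$ clusters contains the phases of all but $C_0\Lambda/d$ of those indices.*

*(c) Each team is a disjoint union of three nonempty sets, called blocks. There are $O_d(\Lambda)$ distinct blocks, and each meets $O_d(1)$ others.*

*Proof.* **Panels.** A *panel* is a set of $12d^2$ experts indexed by $[12]\times\mathbb F_d\times\mathbb F_d$. It has $d$ *seats*, indexed by $\mathbb F_d$. Identify $F$ with $\mathbb F_d^{12}$. To *occupy seat $e$ with label $a\in F$* is to use the $12d$ experts

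$$\{(i,z,a_iz+e):\ i\in[12],\ z\in\mathbb F_d\}.$$

Lines of different slopes meet. So two such sets are disjoint exactly when they have the same label and different seats.

**Random wiring.** Let $J$ be $13d$ times the number of cells. Create a *station* for each $(v,u,r)\in V\times F^{8k}\times[J]$. The number of stations is $N=d^{O(k)}$. Each station independently draws the random choices of reader $(v,u)$.

Let $e_y$ be the expected total number of queries to cell $y$, so that $\sum_ye_y=\tau N$. Give cell $y$ its own $\lceil12\tau(e_y+\tau)/d\rceil$ panels. There are at most $13\tau^2N/d$ panels in all, and hence $d^{O(k)}$ experts.

Each query independently chooses a uniform panel of its cell and a uniform seat in that panel. Call a station *clean* if none of its queries shares a seat with any other query. A given query shares its seat with probability at most $1/(12\tau)$. So a station is unclean with probability at most $1/12$.

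Consider a fixed labeling $f$ of the panels by $F$. It gives each cell a law, namely the label of a uniformly random panel of that cell. Let $\mathcal L_f$ be the list from Lemma 4(b). Say that $f$ *fools* a station if, with the labels of its chosen panels as answers, the station accepts a value outside the set in Lemma 4(b).

Stations are fooled independently, each with probability at most $d^{-2}$. Put $C_1=156\tau^2$. There are at most $d^{C_1N/d}$ labelings. The probability that some labeling fools at least $C_1N/d$ stations is therefore at most

$$d^{C_1N/d}\Bigl(\frac{e}{C_1d}\Bigr)^{C_1N/d}<\frac12.\tag{5}$$

**Teams.** A *candidate* of phase $\xi$ consists of a pair $(u,r)$ and a triple of $\mathcal M_\xi$. Its three stations are $(v,u,r)$ for $v$ in the triple. All phases have the same number of candidates, at least $2^{-22}N$. Keep a candidate if its three stations are clean.

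The expected fraction discarded is at most $1/4$. So with probability at least $1/2$, at least half are kept. By (5), we can fix a wiring with this property in which every labeling fools fewer than $C_1N/d$ stations.

At least a third of the phases then keep at least a quarter of their candidates. Let $\Omega$ be the set of these phases, and select $\Lambda=\lceil2^{-24}N\rceil$ kept candidates for each. Since $N\ge|F|^{8k}$, we have $\Lambda\ge2^k$.

The block of a clean station in phase $\xi$ occupies each of its $\tau$ seats with the label that $h_\xi$ gives to the corresponding cell. The team of a candidate is the union of its three blocks, and has $36\tau d$ experts.

Within one phase all stations used are distinct and clean, and the labels at each panel agree. This proves (a), and also shows that the three blocks of a team are disjoint. Each station has at most $|F|^\tau$ possible blocks, and shares a panel with at most $\tau d$ clean stations. This proves (c).

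**Proof of (b).** Take pairwise disjoint teams. At each panel they use at most one label. Extend these labels to a labeling $f$ of all panels. Each station belongs to at most one of the teams, since two uses of a seat intersect.

Discard the teams that have a station fooled by $f$. There are at most $C_1N/d$ of them. Also discard the teams whose vector $u$ has the same inner product with two distinct members of $\mathcal L_f$. The fraction of such vectors is at most $d^4/|F|=d^{-8}$, so there are at most $d^{-8}N$ of these teams. In all we have discarded $O(\Lambda/d)$ teams.

Consider a remaining team, with phase $\xi$, vector $u$, and triple $\{v_1,v_2,v_3\}$. Its stations receive from $f$ exactly the answers given by $h_\xi$. By Lemma 4(a), all three accept $\langle u,\xi\rangle$. None is fooled, so there are $\eta_i\in\mathcal L_f$ with

$$v_i\in V_{\eta_i},\qquad\langle u,\eta_i\rangle=\langle u,\xi\rangle\qquad(i=1,2,3).$$

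Since $u$ separates the members of $\mathcal L_f$, the three $\eta_i$ are a single phase $\eta$. Lemma 3(a) now gives $\xi\in\mathcal C(\eta)$. $\square$

### 4.4 The forum

*Proof [Theorem 2].* Let $C=16C_0^2$. Choose a prime $d\in[8C_0/\rho,\,16C_0/\rho]$, and put $g=\lfloor K/(C_0d)\rfloor$. Then $g\ge1$ and $g\ge\rho K/(2C)$.

Take $g$ disjoint copies of the system of Lemma 5. The topics are the tuples

$$x=(\xi^1,\dots,\xi^g,j)\in\Omega^g\times[\Lambda],$$

and $p$ is uniform. The team of $x$ is the union over $i$ of $S_{\xi^i,j}$ taken in copy $i$, so it has at most $K$ members. It answers $x$ at rate 1, and all other teams have rate 0 on $x$.

For fixed $(\xi^1,\dots,\xi^g)$, the $\Lambda$ teams form a packing. Averaging these packings in (1) gives $\lambda^*\ge\Lambda$, and so $\lambda\ge\rho\Lambda$.

Put $w=\lceil2^{kg/3}\rceil$. Let $Y_t$ be the largest number of topics with pairwise disjoint teams that have each had an arrival in the $w$ slots before $t$. Any scheduler answers at most $Y_t$ fresh questions in slot $t$.

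A *box* is a set of topics specified by choosing $\lceil g/2\rceil$ copies $i$ and requiring each of those $\xi^i$ to lie in a chosen cluster. There are at most $e^{9kg}$ boxes. By (3), the number of arrivals to a box in $w$ slots is Poisson with mean at most

$$\mu=w\lambda(3\cdot2^{-k})^{g/2}.$$

For any random variables $Z_i$, Jensen's inequality gives $E[\max_iZ_i]\le\ln\sum_iE[e^{Z_i}]$. The largest of the box counts therefore has expectation at most $9kg+2\mu$.

Now take any set of topics with pairwise disjoint teams, and apply Lemma 5(b) in each copy. At most $2C_0\Lambda/d$ of the topics are exceptions in more than $g/2$ copies. The others are covered by at most $(2d^2)^g$ boxes. Hence, as $k\to\infty$ with $\rho,d,g$ fixed, and uniformly in $t$,

$$E[Y_t]\le\frac{2C_0\Lambda}d+(2d^2)^g(9kg+2\mu)=\frac{2C_0\Lambda}d+o(\lambda).\tag{6}$$

Here we used $\lambda\ge\rho2^k$ and $\mu=o(\lambda)$. The first term is at most $\lambda/4$. So for large $k$, Lemma 2 gives $W\ge w/2\ge2^{kg/4}$ for every scheduler.

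Given a large $n$, take the largest power of two $k$ with $g\,d^{C_0k}\le n$, and add experts who answer nothing until there are $n$. Then $n\le d^{3C_0k}$, so

$$W^*\ge n^{\,g/(12C_0\log_2d)}.$$

The theorem follows because $g\ge\rho K/(2C)$ and $\log d=O(\log(2/\rho))$. $\square$

## 5. Delay with Teams of Three

Theorem 2 needs large teams. At high utilization, three members are enough, so Theorem 1(b) cannot be extended beyond pairs.

**Theorem 3.** *There are absolute constants $c'>0$ and $\rho_0<1$ with the following property. Fix $K\ge3$ and $\rho\in[\rho_0,1)$. For every sufficiently large $n$, there is a forum with $n$ experts, teams of size at most $K$, and answering rates in $\{0,1\}$, such that at utilization $\rho$*

$$W^*\ge n^{c'K}.$$

*The bound also holds for schedulers that know all future arrivals.*

We replace each block by a ring of experts who must be kept almost always busy. The ring is the truth-setting component in the classical reduction to three-dimensional matching [17].

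*Proof.* First let $K=3$. Fix a prime $d\ge16C_0$, which is now an absolute constant, and take the system of Lemma 5. Suppose each block meets at most $\Delta$ others, where $\Delta$ is a constant.

**Experts and teams.** For each block, create a cycle of $2\Delta+4$ new *ring experts*. Each pair of neighbors forms a team, called a *link*. Mark the links alternately *on* and *off*.

For each two distinct intersecting blocks, create a new expert and add that expert to one on-link in each of the two rings. No on-link receives more than one such expert. For each block, also create a new *representative* and add that expert to one off-link of its ring.

For each $(\xi,j)$, the representatives of the three blocks of $S_{\xi,j}$ form a *main team*. The original experts are discarded. All teams now have at most three members, and there are $O(\Lambda)$ experts.

**Topics and capacity.** There is one topic for each link, and one *main topic* for each $(\xi,j)$. Each topic is answered only by its own team, at rate 1.

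For $\xi\in\Omega$, form a schedule from the following topics:

- the $\Lambda$ main topics of $\xi$;
- the on-links of the blocks that these main topics use;
- the off-links of all other blocks.

By Lemma 5(a), their teams form a packing. Let $p(x)$ be proportional to the number of these schedules that contain $x$, and omit topics that occur in none.

Let $\Lambda'$ be the mean size of the schedules. Averaging them shows that the load $\Lambda'$ is feasible in (1). At this load each ring expert is needed at rate exactly 1, so $\lambda^*=\Lambda'$. At utilization $\rho$, each ring expert is therefore needed at rate $\rho$. The main topics are equally frequent and have total rate $\rho\Lambda$.

**Idle experts are few.** Consider a scheduler with $W<\infty$. Let $n_0=O(\Lambda)$ be the number of ring experts, and let $I_t$ count those who answer no question in slot $t$. A link question needs two ring experts. Comparing arrivals with departures gives

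$$\sum_{t\le T}E[I_t]\le(1-\rho)n_0T+2E[Q(T+1)].$$

Since $W<\infty$, we have $\liminf_TE[Q(T+1)]/T=0$. Choose the absolute constant $\rho_0\in[1/2,1)$ so that $(1-\rho_0)n_0\le\Lambda/8$ for all $k$. Then

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}E[I_t]\le\Lambda/8.\tag{7}$$

**Busy rings enforce disjointness.** A ring with no idle expert uses either all its on-links or all its off-links. If its representative is working in a main team, it must use the on-links.

Among the main topics answered in slot $t$, discard those that have a block whose ring has an idle expert. Each representative works in at most one team, so at most $I_t$ topics are discarded. The blocks of the remaining topics are distinct, and all their on-links are in use. Rings of intersecting blocks share an expert in their on-links, so these blocks are pairwise disjoint. Hence the corresponding teams $S_{\xi,j}$ are pairwise disjoint.

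The number of fresh main questions answered in slot $t$ is thus at most $I_t+Y_t$. Here $Y_t$ is the variable of Section 4.4 with $g=1$, load $\rho\Lambda$, and $w=\lceil2^{k/3}\rceil$. By (6), $E[Y_t]\le\Lambda/8+o(\Lambda)$. With (7), Lemma 2 gives

$$\lambda W\ge w\bigl(\rho\Lambda-\Lambda/4-o(\Lambda)\bigr)\ge w\Lambda/5$$

for large $k$. The load $\lambda$ is at most the number of experts, which is $O(\Lambda)$ and at most $2^{O(k)}$. So $W$ is at least a constant times $2^{k/3}$. Choosing $k$ and padding as in Section 4.4 gives $W^*\ge n^{c_3}$ for an absolute constant $c_3>0$.

For $3\le K<2C$, use this same forum, with $c'\le c_3/(2C)$. For $K\ge2C$ we have $\rho\ge1/2\ge C/K$, and Theorem 2 gives an exponent proportional to $K$. $\square$

The three theorems together give the scalable fraction.

**Corollary 1.** *In the model of Section 2,*

$$\theta_1=\theta_2=1,\qquad\frac1K\le\theta_K\le\min\Bigl\{\rho_0,\frac CK\Bigr\}\quad\text{for }K\ge3.$$

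*For fixed $K\ge3$ and fixed $\rho\in[\rho_0,1)$, the worst-case optimal mean delay over forums with $n$ experts is $n^{\Theta(K)}$ as $n\to\infty$.*

## 6. Conclusions

We compared the capacity of a collaborative QA forum with the load it can carry while keeping mean delay independent of its size. In the Poisson model studied here, the two agree for pairwise collaboration. They can differ with teams of three, and in the worst case they differ by a factor of order $K$ with teams of $K$. The cause is that the questions needed for a large packing may rarely be present together, which faster computation cannot remedy.

Several questions remain open. We have not determined $\theta_3$ or the best constant in $\theta_K=\Theta(1/K)$. When $\rho$ tends to zero as $K$ grows, a gap remains between the delay exponents of Theorem 1(c) and Theorem 2. It would also be useful to identify natural families of larger teams whose whole capacity remains usable with size-independent delay.
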